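\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\deb}{\rightharpoonup}
\newcommand{\pical}{\mathcal{P}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\clom}{\overline{\Omega}}

\title{A short proof of the asymptotics of the optimal compliance-location problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\bf Abstract:} A membrane occupying a bounded open set $\Omega\subset\R^d$ is loaded by a force $f\in L^2(\Omega)$ and is fixed on its boundary and on $n$ balls of radius $\alpha n^{-1/d}$, with $\alpha>0$ given. For $f\geq0$, Buttazzo, Santambrogio and Varchon found the $\Gamma$-limit of the rescaled compliance, seen as a function of the distribution of the centres. We give a short self-contained proof of their theorem. Both inequalities are read off one partition into cubes of side $Ln^{-1/d}$, and the only estimate needed on the equation is the Poincar\'e inequality in $H^1_0$ of a cube. The proof also covers forces which change sign.

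\bigskip

{\bf Math Subject Classification numbers:} 49J45, 49Q10, 74P05.

\section{Introduction}\label{sec1}

When many identical resources have to be placed in a region, the exact optimal positions are usually out of reach, but their limit density can often be found by $\Gamma$-convergence. For average distance costs this was done by Bouchitt\'e, Jimenez and Rajesh \cite{BJR} in the case of points, and by Mosconi and Tilli \cite{MT} in the case of connected sets. Buttazzo, Santambrogio and Varchon \cite{BSV} treated a cost governed by a PDE: the compliance of a membrane which is subject to a force $f\geq 0$ and is glued on $n$ balls of radius $\alpha n^{-1/d}$. Their main result, \cite[Theorem 2.2]{BSV}, is the subject of this paper.

Similar theorems were later proved for connected networks \cite{BS}, for the $p$-compliance \cite{Na} and for the first eigenvalue \cite{TZ}. Hardin, Saff and Vlasiuk \cite{HSV} have set up a general theory of short-range costs whose limit integrand is a power of the density, which is not the case here. On the side of perforated domains, Sato \cite{Sa} has recently compared, for general holes, the solution for a force $f$ with $f$ times the solution for the force $1$. None of these results is used below.

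The proof in \cite{BSV} works with the solutions of the equation. For the lower bound, an auxiliary lattice of balls and a Poincar\'e inequality for functions with a large zero set give weak compactness of the rescaled solutions, and their limit is estimated by a blow-up based on the maximum principle. For the upper bound, a homogenization lemma and a periodic construction settle the case of piecewise constant densities. Three successive approximations then reach densities bounded from below, arbitrary densities, and measures with a singular part. Two semicontinuous envelopes of the integrand are carried along, since its convexity and continuity are only obtained from the theorem.

Here we work with the energies alone, and we impose a Dirichlet condition on a grid of mesh $Ln^{-1/d}$, where $L$ is large but does not depend on $n$. At this scale the grid can be covered by a fraction $O(1/L)$ of the balls, while the Poincar\'e constant of a cell exactly compensates the rescaling of the compliance. Hence $f$ may be replaced by its cell averages, uniformly over all configurations, and the compliance becomes a weighted sum of independent copies of one cell problem (Lemma \ref{split}). Both inequalities follow from this, directly for an arbitrary measure. No compactness of solutions, maximum principle, homogenization lemma or dense class of measures is needed. In particular the assumption $f\geq0$ can be dropped, as \cite[Remark 1]{BSV} suggested.

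Some ingredients are borrowed. Cutting along the boundary of a cube to get a lower bound, and covering that boundary with a few extra balls so that a pattern can be repeated, are devices used in \cite{BSV}, which follows \cite{MT}. Putting two patterns side by side to get convexity is the classical argument for thermodynamic limits, see \cite[Chapter 3]{Ru}. The use of affine minorants in Proposition \ref{liminf} is the standard way to prove semicontinuity of convex functionals of measures.

Section \ref{sec2} contains the statement, Section \ref{sec3} the two inequalities, and Section \ref{sec4} the tiling argument for the cell problem.

\section{The compliance of a configuration of balls}\label{sec2}

Let $\Omega\subset\R^d$, $d\geq1$, be a nonempty bounded open set, and let $f\in L^2(\Omega)$ and $\alpha>0$. All balls are closed. We write $A_r$ for the open $r$-neighbourhood of a set $A$, $\|\cdot\|$ for the $L^2$ norm, and $I^d=(0,1)^d$.

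For a bounded open set $U$, let $u\in H^1_0(U)$ be the weak solution of $-\Delta u=f$. The compliance of $U$ is
\begin{equation}\label{dual}
E(U,f)=\int_U fu\,dx=\sup\left\{\Big(\int_U fv\,dx\Big)^2:\ v\in H^1_0(U),\ \|\nabla v\|\leq1\right\},
\end{equation}
with $E(\emptyset,f)=0$. We set $T(U)=E(U,1)$.

Given $n$, put $h=n^{-1/d}$ and $r=\alpha h$. A \emph{configuration} is an $n$-tuple $X=(x_1,\dots,x_n)$ of points of $\Omega_r$, not necessarily distinct. We associate to it
$$\Sigma_X=\bigcup_{i=1}^n\overline{B(x_i,r)},\qquad \mu_X=\frac1n\sum_{i=1}^n\delta_{p(x_i)},$$
where $p$ is a fixed nearest point projection onto $\clom$. On the space $\pical(\clom)$ of probability measures we consider
$$F_n(\mu)=\inf\left\{n^{2/d}E(\Omega\setminus\Sigma_X,f):\ \mu_X=\mu\right\},\qquad\inf\emptyset=+\infty.$$

The limit is expressed through the function
$$\theta(\beta)=\liminf_{k\to\infty}\ k^{2/d}\inf_\Sigma T(I^d\setminus\Sigma),\qquad\beta>0,$$
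where $\Sigma$ ranges over the unions of $k$ balls of radius $\beta k^{-1/d}$. There is no need to restrict the centres, since a ball which misses the cube has no effect. We set $\theta^-(\beta)=\sup_{\beta'>\beta}\theta(\beta')$ and
$$F(\mu)=\int_\Omega\frac{f^2}{\mu_a^{2/d}}\,\theta^-(\alpha\mu_a^{1/d})\,dx,$$
where $\mu_a$ is the density of the absolutely continuous part of $\mu$. The integrand is $0$ where $f=0$, and $+\infty$ where $\mu_a=0$ and $f\neq0$. For $f\geq0$, the following is the theorem of \cite{BSV}.

\begin{teo}\label{main}
For every bounded open set $\Omega\subset\R^d$, every $f\in L^2(\Omega)$ and every $\alpha>0$, the functionals $F_n$ $\Gamma$-converge to $F$ in the weak* topology of $\pical(\clom)$.
\end{teo}

\begin{rem}
The infimum in $F_n$ is there because different configurations may have the same projected centres. Any other choice among them gives the same theorem: our recovery configurations have all their centres in $\Omega$, so that for them $\mu_X$ determines $\Sigma_X$.
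\end{rem}

We shall use four elementary facts.
\begin{itemize}
\item[(A)] $E(U,f)$ is nondecreasing in $U$, and additive over finite unions of disjoint open sets.
\item[(B)] $E(x+\ell U,a)=a^2\ell^{d+2}T(U)$ for $x\in\R^d$, $\ell>0$ and a constant $a$.
\item[(C)] $E(U,\cdot)^{1/2}$ is a seminorm. If $U$ lies in a cube of side $\ell$, then $E(U,f)\leq\ell^2\int_Uf^2\,dx$.
\item[(D)] There is $c=c(d,\alpha)\geq1$ with the following property. If $Q$ is a cube of side $Lh$, with $L\geq1$ and $h>0$, then any set $S$ of points at distance at most $\alpha h$ from $\partial Q$ is covered by at most $cL^{d-1}$ balls of radius $\alpha h$ centred in $S$.
\end{itemize}
The first three follow from \eqref{dual} and from the inequality $\|v\|\leq\ell\|\nabla v\|$ in $H^1_0$ of a cube of side $\ell$. For (D) we may take $h=1$. Then $S$ lies in $2d$ boxes with one side $2\alpha$ and the other sides $L+2\alpha$. Cut them into at most $cL^{d-1}$ pieces of diameter at most $\alpha$, and pick a point of $S$ in every piece which contains one.

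Finally we introduce the cell problem. For $L\geq1$ and $t\geq0$ let
$$g_L(t)=L^{-d}\inf_\Sigma T\big((0,L)^d\setminus\Sigma\big),$$
where $\Sigma$ ranges over the unions of at most $tL^d$ balls of radius $\alpha$. This is a finite nonincreasing function of $t$. We compare it with
$$g(t)=t^{-2/d}\theta(\alpha t^{1/d})\quad(t>0),\qquad g(0)=+\infty.$$

\begin{prop}\label{cell}
The functions $g$ and $g_L$ have these properties.
\begin{enumerate}
\item[(i)] On $(0,+\infty)$ the function $g$ is finite, nonincreasing and convex, hence continuous. Moreover $g(t)\to+\infty$ as $t\to0$.
\item[(ii)] $g_L(t)\geq g(t+c/L)$ for all $L\geq1$ and $t\geq0$.
\item[(iii)] Given $s,\ve>0$, we have $g_L\leq g+\ve$ on $[s,+\infty)$ for all large $L$.
\end{enumerate}
\end{prop}

The proof is given in Section \ref{sec4} and uses nothing from Section \ref{sec3}. By (i), $\theta$ is continuous on $(0,+\infty)$. Since it is nonincreasing by (A), we have $\theta^-=\theta$ there, and
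$$F(\mu)=\int_\Omega f^2g(\mu_a)\,dx.$$

\section{Proof of the $\Gamma$-convergence}\label{sec3}

Fix $L\geq1$. For each $n$ we call \emph{cells} the cubes $Q=Lh\,(z+[0,1)^d)$, $z\in\Z^d$, so that $n|Q|=L^d$. We denote by $Q^\circ$ the interior of $Q$, and by $W$ the union of the boundaries of all the cells. A cell is \emph{inner} if $Q_r\subset\Omega$. Each point of $\Omega$ belongs to an inner cell when $n$ is large.

Let $f_n$ be equal to the mean of $f$ on each inner cell, and to $0$ elsewhere. Then $\|f_n\|\leq\|f\|$. Also $f_n\to f$ in $L^2(\Omega)$: this is clear for $f\in C_c(\Omega)$, and follows by density in general. In particular $f_n^2\to f^2$ in $L^1(\Omega)$.

For a closed set $\Sigma$, let $\tau_\Sigma$ be the function whose value on each cell $Q$ is $T(Q^\circ\setminus\Sigma)/(h^2|Q|)$. By (B), for each cell $Q$,
\begin{equation}\label{scaled}
g_L(t)=\inf\left\{\tau_\Sigma|_Q:\ \Sigma\text{ a union of at most $tL^d$ balls of radius }r\right\}.
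\end{equation}

\begin{lem}\label{split}
For fixed $L$ and $n\to\infty$ we have, uniformly over all closed sets $\Sigma$,
$$n^{2/d}E\big(\Omega\setminus(\Sigma\cup W),f\big)=\int_\Omega f_n^2\,\tau_\Sigma\,dx+o(1).$$
\end{lem}
\begin{proof}
The set $U=\Omega\setminus(\Sigma\cup W)$ is the disjoint union of the open sets $U\cap Q^\circ$, and $U\cap Q^\circ=Q^\circ\setminus\Sigma$ if $Q$ is inner. Consider the seminorm $q=h^{-1}E(U,\cdot)^{1/2}$. By (A) and (B), $q(f_n)^2=\int_\Omega f_n^2\tau_\Sigma\,dx$. By (A) and (C), $q\leq L\|\cdot\|$. Therefore
$$|q(f)^2-q(f_n)^2|\leq 2L^2\|f\|\,\|f-f_n\|\to0.\qedhere$$
\end{proof}

We begin with the $\Gamma$-$\liminf$ inequality.

\begin{prop}\label{liminf}
If $\mu_n\deb\mu$ in $\pical(\clom)$, then $\liminf_nF_n(\mu_n)\geq F(\mu)$.
\end{prop}
\begin{proof}
We may assume that $m=\liminf_nF_n(\mu_n)$ is finite. Along a subsequence there are configurations $X_n$ with $\mu_{X_n}=\mu_n$ and $n^{2/d}E(\Omega\setminus\Sigma_n,f)\to m$, where $\Sigma_n=\Sigma_{X_n}$. Fix $L\geq 1$ and put $\delta=2c/L$. Define $\rho_n$ on each cell $Q$ as $L^{-d}$ times the number of centres in $Q$, counted with multiplicity. The measure $\rho_n\lcal^d$ is obtained from $\mu_n$ by moving mass a distance at most $(\alpha+L\sqrt d)h$. Hence $\rho_n\lcal^d\deb\mu$.

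A ball centred outside a cell $Q$ meets $Q$ only within distance $r$ of $\partial Q$. By (D), the part of $Q$ covered by all such balls can be covered by at most $cL^{d-1}$ balls of radius $r$. So (A), \eqref{scaled} and Proposition \ref{cell}(ii) give
$$\tau_{\Sigma_n}\geq g_L(\rho_n+c/L)\geq g(\rho_n+\delta).$$
The functions $g(\rho_n+\delta)$ take values in $[0,g(\delta)]$. Along a further subsequence they converge weakly* in $L^\infty(\Omega)$ to some $\gamma$. Removing $W$ does not increase the compliance, so Lemma \ref{split} yields
$$m\geq\lim_n\int_\Omega f_n^2\,g(\rho_n+\delta)\,dx=\int_\Omega f^2\gamma\,dx.$$

On $[0,+\infty)$ the continuous convex function $g(\cdot+\delta)$ is the supremum of countably many affine functions $t\mapsto a-bt$. For each of them, the inequality $g(\rho_n+\delta)\geq a-b\rho_n$ passes to the limit and gives $\gamma\lcal^d\geq a\lcal^d-b\mu$ as measures on $\Omega$. Taking absolutely continuous parts, $\gamma\geq a-b\mu_a$ a.e. It follows that $\gamma\geq g(\mu_a+\delta)$ a.e., and
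$$m\geq\int_\Omega f^2g(\mu_a+2c/L)\,dx.$$
We conclude by monotone convergence as $L\to\infty$.
\end{proof}

For the $\Gamma$-$\limsup$ inequality we give each cell its share of the balls, and keep a small reserve to cover $W$.

\begin{prop}\label{limsup}
For every $\mu\in\pical(\clom)$ there are configurations $X_n\in\Omega^n$ such that $\mu_{X_n}\deb\mu$ and $\limsup_n n^{2/d}E(\Omega\setminus\Sigma_{X_n},f)\leq F(\mu)$.
\end{prop}
\begin{proof}
Fix $\ve\in(0,1)$, put $t_0=1/(2|\Omega|)$, and consider the measure
$$\nu=(1-\ve)\mu+\ve t_0\,\lcal^d|_\Omega,$$
whose mass is $1-\ve/2$. Let $M$ be the volume of the $1$-neighbourhood of $\Omega$. By Proposition \ref{cell}(iii) we can fix $L\geq1$ such that $cM/L\leq\ve/2$ and $g_L\leq g+\ve$ on $[\ve t_0,+\infty)$. For large $n$, the number $N$ of cells meeting $\clom$ is at most $MnL^{-d}$, so that
\begin{equation}\label{count}
N\leq cL^{d-1}N\leq\ve n/2.
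\end{equation}
This time let $\rho_n=\nu(Q)/|Q|$ on each cell $Q$. Then $\rho_nL^d=n\nu(Q)$, and $\rho_n\geq\ve t_0$ on the inner cells. We build $X_n$ from two groups of centres.
\begin{enumerate}
\item For each cell $Q$ meeting $\clom$, take $\lfloor n\nu(Q)\rfloor$ centres in $Q_r\cap\Omega$. If $Q$ is inner, choose them so that their balls attain the infimum \eqref{scaled}, with $t=\rho_n|_Q$, up to an error $\ve$. This is possible because every ball meeting $Q^\circ$ has its centre in $Q_r\subset\Omega$.
\item At least $\ve n/2$ centres are left. By (D) and \eqref{count}, we can place them in $\Omega$ so that their balls cover $W\cap\Omega$.
\end{enumerate}

Write $\Sigma_n=\Sigma_{X_n}$. On the inner cells we have $\tau_{\Sigma_n}\leq g(\rho_n)+2\ve$ and $g(\rho_n)\leq g(\ve t_0)$. By the Lebesgue differentiation theorem for measures, $\rho_n\to\nu_a=(1-\ve)\mu_a+\ve t_0$ a.e.\ in $\Omega$. Since $\Omega\setminus\Sigma_n=\Omega\setminus(\Sigma_n\cup W)$, we may apply Lemma \ref{split}. Dominated convergence and the convexity of $g$ then give
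\begin{equation}\label{energy}
\begin{split}
\limsup_n n^{2/d}E(\Omega\setminus\Sigma_n,f)&\leq\int_\Omega f^2\big(g(\nu_a)+2\ve\big)\,dx\\
&\leq F(\mu)+\ve\,(g(t_0)+2)\|f\|^2.
\end{split}
\end{equation}

It remains to compare $\mu_{X_n}$ with $\mu$. For finite measures on $\clom$, let $D(\sigma,\sigma')$ be the supremum of $\int\phi\,d(\sigma-\sigma')$ over the $1$-Lipschitz functions $\phi$ with $|\phi|\leq1$. This distance induces the weak* topology on $\pical(\clom)$. One passes from $\nu$ to $\mu_{X_n}$ in three steps: rounding down removes a mass at most $N/n\leq\ve/2$; the remaining mass moves a distance at most $(\alpha+L\sqrt d)h$; the second group adds a mass at most $\ve$. Since $D(\nu,\mu)\leq3\ve/2$, we obtain
\begin{equation}\label{distance}
\limsup_nD(\mu_{X_n},\mu)\leq3\ve.
\end{equation}
As $\ve$ is arbitrary in \eqref{energy} and \eqref{distance}, a diagonal argument gives the required sequence.
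\end{proof}

Propositions \ref{liminf} and \ref{limsup} together give Theorem \ref{main}.

\section{The cell problem and the function $\theta$}\label{sec4}

All that is left is Proposition \ref{cell}, which rests on one tiling of a large cube.

\begin{proof}[Proof of Proposition \ref{cell}]
For $t>0$ let $G(t)=\limsup_{R\to\infty}g_R(t)$, a nonincreasing function. A dilation of ratio $(k/t)^{1/d}$ turns balls of radius $\alpha t^{1/d}k^{-1/d}$ into balls of radius $\alpha$. By (B), the definition of $\theta$ thus reads
\begin{equation}\label{gliminf}
g(t)=\liminf_{k\to\infty}g_{(k/t)^{1/d}}(t),\qquad\text{so that}\quad g\leq G.
\end{equation}

We claim that, if $L_1,L_2\geq1$, $t_1,t_2\geq0$, and $\lambda_1,\lambda_2\geq0$ have sum $1$, then
\begin{equation}\label{tiling}
G(t)\leq\sum_{j=1}^2\lambda_j\,g_{L_j}(t_j)\qquad\text{whenever}\quad t>\sum_{j=1}^2\lambda_j\Big(t_j+\frac c{L_j}\Big).
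\end{equation}
Tile the half-space $\{x_1\leq\lambda_1R\}$ by cubes of side $L_1$, and the opposite half-space by cubes of side $L_2$. The number $N_j$ of tiles of the $j$-th kind which meet $(0,R)^d$ satisfies $N_jL_j^d/R^d\to\lambda_j$ as $R\to\infty$. Fix $\eta>0$. For each of these tiles, use at most $t_jL_j^d$ balls of radius $\alpha$ to attain $g_{L_j}(t_j)$ up to $\eta$, and at most $cL_j^{d-1}$ more to cover its boundary. For large $R$ this takes at most $tR^d$ balls in all, and (A) gives
$$R^dg_R(t)\leq\sum_{j=1}^2N_jL_j^d\big(g_{L_j}(t_j)+\eta\big).$$
Dividing by $R^d$, and letting $R\to\infty$ and then $\eta\to0$, we get \eqref{tiling}.

\smallskip
(i) Taking $\lambda_1=1$, $t_1=0$ and $L_1>c/t$ in \eqref{tiling}, we see that $G$ and $g$ are finite on $(0,+\infty)$. Now let $0<t_1<t_2$, $0\leq\lambda<1$ and $t=\lambda t_1+(1-\lambda)t_2$. If $\lambda<\lambda_1<1$, the condition in \eqref{tiling} holds for all large $L_1,L_2$. By \eqref{gliminf} we can let $L_j\to\infty$ in such a way that $g_{L_j}(t_j)\to g(t_j)$. Letting then $\lambda_1\to\lambda$, we find
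$$g(t)\leq G(t)\leq\lambda g(t_1)+(1-\lambda)g(t_2).$$
So $g$ is convex. The case $\lambda=0$ shows that $g=G$, and in particular $g$ is nonincreasing.

For the behaviour at $0$, take an integer $R$ and divide $(0,R)^d$ into unit cubes. A ball of radius $\alpha$ meets at most $(2\alpha+2)^d$ of them. By (A), the untouched cubes give $g_R(t)\geq\big(1-(2\alpha+2)^dt\big)T(I^d)$. Hence $g=G$ is positive for small $t$, and $\theta(\beta)>0$ for some $\beta>0$. Since $\theta$ is nonincreasing, $g(t)\geq t^{-2/d}\theta(\beta)$ for small $t$, and this tends to $+\infty$ as $t\to0$.

\smallskip
(ii) With $\lambda_1=1$, \eqref{tiling} says that $g(t')\leq g_L(t)$ for every $t'>t+c/L$. Let $t'\to t+c/L$ and use the continuity of $g$.

\smallskip
(iii) On $[s,+\infty)$ the function $g$ is continuous, monotone and bounded. So there are $s=s_0<\dots<s_k=+\infty$ such that $g$ oscillates by at most $\ve/2$ on each $[s_i,s_{i+1})$. Since $G=g$, for large $L$ we have $g_L(s_i)\leq g(s_i)+\ve/2$ for all $i<k$. Then $g_L(t)\leq g_L(s_i)\leq g(t)+\ve$ for $t\in[s_i,s_{i+1})$.
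\end{proof}

\end{document}
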